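# Intrinsic entropies without log-concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jog and Anantharam proved that the $\lfloor n\theta\rfloor$-th intrinsic volumes of the typical sets of a log-concave random variable $X$ have an exponential growth rate $h_X(\theta)$, continuous on $[0,1]$. They asked whether log-concavity can be dropped. We show that it can, when intrinsic volumes are extended to non-convex sets as mean projection volumes. We treat densities of finite entropy that have finite one-sided limits and equal the larger of the two at each point. Under a tail condition, which holds if the density decays faster than every power, $h_X$ exists, is concave and continuous, and joins $0$ to $h(X)$. It is given by a Parisi-type variational formula built from one-dimensional integrals. Within this class of densities, the tail condition is also necessary for $h_X$ to exist as a continuous function on $[0,1]$.

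## 1. Introduction

Entropy measures the size of a distribution through the volume of its typical sets. If a real random variable $X$ has density $p=e^{-\Phi}$ and finite entropy $h(X)$, its one-sided typical sets are
$$\mathcal T_n^\epsilon:=\Big\{x\in\mathbb R^n:\sum_{i=1}^n\Phi(x_i)\le n(h(X)+\epsilon)\Big\}.$$
For log-concave $p$ these sets are convex, so they have intrinsic volumes $V_0,\dots,V_n$. The growth rates of these are called *intrinsic entropies*.

**Theorem 1.1 (Jog and Anantharam [10]).** *If $X$ is log-concave, then*
$$h_X(\theta):=\lim_{\epsilon\to0_+}\lim_{n\to\infty}\frac1n\log V_{\lfloor n\theta\rfloor}(\mathcal T_n^\epsilon)\tag{1}$$
*exists for all $\theta\in[0,1]$ and is continuous, with $h_X(0)=0$ and $h_X(1)=h(X)$.*

Two lines of later work bear on this theorem.

1. **Formulas in the convex case.** Kabluchko, Marynych and Prochno [11] found the rate, and sharp asymptotics, for $\ell_q$ balls with $q>1$. Sadok [15] obtained a two-parameter formula, with convergence uniform in the index, for even convex potentials that are $C^1$, and $C^2$ away from the origin. These arguments use curvature formulas and convexity.

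2. **Non-convex random constraints.** Deciding whether a random affine subspace meets a product set resembles the spherical perceptron problem. The free energy of that model, for bounded continuous potentials, was recently determined in [13]; see also [4]. That result describes typical disorder. A mean projection volume involves a hard constraint and gives weight to exponentially rare subspaces.

The first open problem in [10] is to define intrinsic entropies without log-concavity. The route suggested there, Federer's curvature measures, does not preserve Theorem 1.1. For $X$ uniform on $[0,1]\cup[2,3]$, the typical set has Euler characteristic $2^n$, so the rate at $0$ would be $\log2$. We use Kubota's formula instead.

**Definition 1.1.** For a nonempty closed set $K\subseteq\mathbb R^n$, let $V_0(K):=1$ and
$$V_j(K):=\binom nj\frac{\omega_n}{\omega_j\omega_{n-j}}\,\mathbb E|P_EK|,\qquad1\le j\le n.$$
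Here $P_E$ projects onto a uniformly random $j$-dimensional subspace, $|\cdot|$ is volume, and $\omega_j$ is the volume of the unit ball in $\mathbb R^j$. For compact convex $K$ these are the usual intrinsic volumes [16].

**Definition 1.2.** A density $p$ is *regular* if it has finite one-sided limits everywhere and $p(x)=\max\{p(x-),p(x+)\}$ for all $x$.

The second requirement selects an upper semicontinuous version of $p$, as in [10]. Our tail condition is
$$\sum_{k\in\mathbb Z}\ \sup_{[k,k+1]}p^\lambda<\infty\qquad\text{for every }\lambda>0.\tag{T}$$

**Definition 1.3.** A *scheme* $\Pi$ with $r\ge1$ levels consists of numbers $1=s_0<s_1<\dots<s_r=\infty$ and $v_1>\dots>v_r>0$. For $\psi:\mathbb R^n\to[0,\infty)$ and a standard Gaussian vector $G$, put
$$\psi_r(y):=\sup_x\psi(x)e^{-|x-y|^2/2v_r},\qquad \psi_l(y):=\Big(\mathbb E\,\psi_{l+1}\big(y+\sqrt{(v_l-v_{l+1})/s_l}\,G\big)^{s_l}\Big)^{1/s_l}\tag{2}$$
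for $l=r-1,\dots,1$. With $v(s):=v_l$ on $(s_{l-1},s_l)$, define
$$W_\Pi(\psi):=\int\psi_1(y)\,dy,\qquad L_\Pi:=\frac12\int_1^\infty\log(2\pi v(s))\,\frac{ds}{s^2}.$$

When $r=1$ and $\psi$ is the indicator of a convex body, $W_\Pi$ is a rescaled Wills functional [9]. Our main result is the following.

**Theorem 1.2.** *Let $X$ have a regular density $p$ and finite entropy.*

*(i) Suppose that (T) holds. For $\epsilon\ge0$ let*
$$h_X^\epsilon(\theta):=\inf_{\lambda>0,\ \Pi}\Big\{\lambda(h(X)+\epsilon)+\log W_\Pi(p^\lambda)-(1-\theta)L_\Pi\Big\}.\tag{3}$$
*Then, for every $\epsilon>0$,*
$$\lim_{n\to\infty}\ \max_{0\le j\le n}\Big|\frac1n\log V_j(\mathcal T_n^\epsilon)-h_X^\epsilon(j/n)\Big|=0.$$
*The limit (1) exists for all $\theta\in[0,1]$ and equals $h_X^0(\theta)$. It is concave and continuous, with $h_X(0)=0$ and $h_X(1)=h(X)$.*

*(ii) Suppose that (T) fails. Then there are $\kappa>0$ and $C<\infty$ such that, for all $\epsilon>0$ and $\theta\in(0,1)$,*
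$$\limsup_{n\to\infty}\frac1n\log V_{\lfloor n\theta\rfloor}(\mathcal T_n^\epsilon)\ge\kappa-C\theta.$$
*In particular, (1) does not define a continuous function on $[0,1]$.*

**Example 1.** Log-concave densities are regular and satisfy (T), so Theorem 1.1 is a special case. For them, one level suffices in (3) when $0<\theta<1$ (Appendix B).

**Example 2.** Part (i) covers finite Gaussian mixtures and the log-normal law. It covers $p\propto e^{-|x|^q}$ with $0<q<1$, whose typical sets are the non-convex $\ell_q$ balls. It also covers uniform laws on two intervals, for which one level can give the wrong value (Appendix B). The Cauchy law falls under part (ii).

The proof in [10] rests on the product formula for intrinsic volumes and on the Alexandrov–Fenchel inequality. Neither is available here, and we use spin glass methods instead. The upper bound adapts Guerra's interpolation [8], in the Poisson form of Franz and Leone [6]. The lower bound is a cavity argument in the spirit of Aizenman, Sims and Starr [1]. Both rely on the Ghirlanda–Guerra identities [7] and on Panchenko's ultrametricity theorem [14]. We work with fractional moments, as in Talagrand [17] and Chen et al. [3], and represent them by an extra Poisson–Dirichlet level, as in [3]. The results of [4, 13] are not used.

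Section 2 studies the right side of (3) and collects the probabilistic tools. The proof of Theorem 1.2 then has three parts. Part A (Section 3) is the upper bound and Part B (Section 4) is the lower bound. Part C (Section 5) treats the endpoints and the necessity of (T). Section 6 lists open problems.

## 2. A candidate function

Let $\Gamma$ be a $j\times n$ matrix of independent standard Gaussians. Its row space $E$ is uniform and independent of $\Gamma\Gamma^{\mathsf T}$, and $|\Gamma K|=\det(\Gamma\Gamma^{\mathsf T})^{1/2}|P_EK|$. Testing on the unit $j$-cube shows that Tsirelson's formula holds for all closed sets:
$$V_j(K)=\frac{\mathbb E|\Gamma K|}{\prod_{i\le j}\mathbb E\chi_i}=e^{O(\log(j+1))}\,\frac{\mathbb E|\Gamma K|}{\sqrt{j!}}.\tag{4}$$
Here $\chi_i$ is a chi variable with $i$ degrees of freedom. The functional $V_j$ is monotone, subadditive and translation invariant.

### 2.1 The variational problem

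Write $\Pi+\delta$ for the scheme obtained by adding $\delta$ to every $v_l$. Write $\psi^{[\gamma]}(x):=\sup_{|x'-x|\le\gamma}\psi(x')$. The symbol $\|\cdot\|_{s,z}$ denotes the $L^s$ norm in the random variable $z$ alone.

**Lemma 2.1 (Proof in Appendix A.1).**

*(a) $W_\Pi$ is monotone, positively homogeneous, countably subadditive and translation invariant. Moreover $W_\Pi(\psi^{\otimes n})=W_\Pi(\psi)^n$.*

*(b) In $\mathbb R^n$ we have $W_\Pi(1_{\{0\}})=e^{nL_\Pi}$, and $W_\Pi(1_K)<\infty$ for bounded $K$.*

*(c) Let $\beta_0=0$, $\beta_l=1/v_l$ and $\nu_l=(\beta_l-\beta_{l-1})/s_{l-1}$. For independent $z_l\sim N(0,\nu_lI_n)$,*
$$W_\Pi(\psi)e^{-nL_\Pi}=\Big\|\cdots\Big\|\sup_x\psi(x)e^{(z_1+\dots+z_r)\cdot x-\beta_r|x|^2/2}\Big\|_{s_{r-1},z_r}\cdots\Big\|_{s_0,z_1}.$$

*(d) Given $\gamma,\eta>0$, there is $\delta>0$ such that $W_{\Pi+\delta}(\psi)\le e^\eta W_\Pi(\psi^{[\gamma]})$ for all $\Pi$ and all $\psi$ on $\mathbb R$.*

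Until Section 5.2 we assume that $p$ is regular and satisfies (T). Then $\Phi$ attains its minimum. Put $\Psi:=\Phi-\min\Phi$ and $c_0:=h(X)-\min\Phi\ge0$. The sets
$$T_n(c):=\Big\{x\in\mathbb R^n:\sum_i\Psi(x_i)\le nc\Big\}$$
are compact, and $\mathcal T_n^\epsilon=T_n(c_0+\epsilon)$. Our candidate for their growth rate is
$$f(\theta,c):=\inf_{\lambda>0,\ \Pi}\big\{\lambda c+\log W_\Pi(e^{-\lambda\Psi})-(1-\theta)L_\Pi\big\},$$
so that $h_X^\epsilon=f(\cdot,c_0+\epsilon)$. By (T) and Lemma 2.1, $f<\infty$. As an infimum of affine functions, $f$ is jointly concave and upper semicontinuous.

The next lemma replaces $\Psi$ by a step function. We set $e^{-\lambda\cdot\infty}=0$, also when $\lambda=0$.

**Lemma 2.2 (Proof in Appendix A.2).** *Let $c,\eta>0$. There is a finite family $\mathcal I$ of nondegenerate compact intervals with the following properties. The function $\Psi$ is bounded on each of them, and $\Psi\le\eta$ on one of them, $I_*$. If*
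$$\Psi_0(x):=\min\{\sup\nolimits_I\Psi:\ x\in I\in\mathcal I\}\ \ge\Psi(x),\qquad\min\emptyset=\infty,$$
*then:*

*(a) $T_n(c)$ is covered by at most $e^{2\eta n}$ translates of $K_n:=\{x:\sum_i\Psi_0(x_i)\le n(c+\eta)\}$.*

*(b) For all $\lambda\ge0$, all $\Pi$ and all $\theta$,*
$$\lambda(c+\eta)+\log W_\Pi(e^{-\lambda\Psi_0})-(1-\theta)L_\Pi\ge f(\theta,c)-2\eta.$$

### 2.2 Ensembles and cascades

Fix $m\in(0,1)$. An *ensemble* is a finite measure $\mu$, of total mass $Z$, that depends measurably on a parameter in a $\sigma$-finite measure space. We require that
$$\mathcal F(\mu):=\log\int Z^m$$
be finite, the integral being over the parameter. Under $\mathbb P_\mu$, the parameter is drawn with density proportional to $Z^m$. Then *replicas* $x^0,x^1,\dots$ are drawn independently from $\mu/Z$. We write $\langle\cdot\rangle$ for the average over $\mu/Z$. If $Y\ge0$ depends on the state and on new parameters, then
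$$\mathcal F(Y\mu)-\mathcal F(\mu)=\log\int\mathbb E_\mu\langle Y\rangle^m,\tag{5}$$
with the integral over the new parameters. When studying such factors, we may therefore replace $\mu$ by the random probability measure $\mu/Z$ under $\mathbb P_\mu$.

Let $H_\tau$ be an independent centered Gaussian field with bounded covariance $C_0+\tau C_1$. Gaussian integration by parts gives
$$\frac d{d\tau}\mathcal F(e^{H_\tau}\mu)=\frac m2\,\mathbb E_{e^{H_\tau}\mu}\big[C_1(x^1,x^1)-(1-m)C_1(x^1,x^2)\big].\tag{6}$$

Given $m=\zeta_0<\dots<\zeta_r=1$, the *Ruelle cascade* lives on the rooted tree with leaves $\mathbb N^r$. The children of each vertex of depth $l<r$ receive the points of an independent Poisson process of intensity $\zeta_lu^{-1-\zeta_l}du$. The weight of a leaf is the product of the points on its path. We write $\alpha\wedge\alpha'$ for the depth of the last common ancestor. The *cascade ensemble* $w$ consists of the leaves below one vertex of depth $1$, with that vertex's own factor omitted.

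The *lift* of an ensemble with a random parameter is $\sum_iu_i\,\delta_i\otimes\mu_i$. Here $(u_i)$ is Poisson of intensity $mu^{-1-m}du$, and the $\mu_i$ are independent copies of $\mu$. Thus the Ruelle cascade is the lift of $w$.

We use the following known facts; see [2] and [14, Chapter 2 and Theorem 4.4]. Fact (R2) is the usual invariance of cascades, restated for $w$ by means of (R1).

* **(R1)** The mass of the lift has the law of $e^{\mathcal F(\mu)/m}\sum_iu_i$. The probability that $M$ replicas of the lift share the index $i$ is positive, depends only on $m$ and $M$, and equals $1-m$ for $M=2$. Given this event, the replicas have law $\mathbb P_\mu$.

* **(R2)** Attach independent marks to the vertices, identically distributed at each depth. Let $Y=Y(z_1,\dots,z_r)>0$ be an integrable function of the marks on the path to a leaf. Then
$$e^{\mathcal F(Yw)-\mathcal F(w)}=\big\|\cdots\|Y\|_{\zeta_{r-1},z_r}\cdots\big\|_{\zeta_0,z_1}^m.$$
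Under $\mathbb P_{Yw}$, the depth $\alpha^1\wedge\alpha^2$ equals $l$ with probability $(\zeta_l-\zeta_{l-1})/(1-m)$. It is independent of the marks on the path to $\alpha^1$.

* **(R3)** Let $(Q_{ll'})$ be a weakly exchangeable positive semidefinite array with entries in $[0,1]$ and unit diagonal. Suppose that, for all $M\ge2$, $k\ge1$ and bounded functions $F$ of $(Q_{ll'})_{l,l'\le M}$,
$$M\,\mathbb E[FQ_{1,M+1}^k]=\mathbb EF\ \mathbb EQ_{12}^k+\sum_{l=2}^M\mathbb E[FQ_{1l}^k].\tag{7}$$
Take any sequence of Ruelle cascades and values $0=q_0<\dots<q_r\le1$ such that $q_{\alpha^1\wedge\alpha^2}\to Q_{12}$ in law. Then $(q_{\alpha^l\wedge\alpha^{l'}})_{l\ne l'}\to(Q_{ll'})_{l\ne l'}$ in law.

Now consider ensembles whose states are pairs $(x,u)$, where $x$ is a vector of any dimension with $|x|\le R$, and $u\in[0,R]$. Put $D:=|x^1-x^2|^2/2$. An *activation* is a Borel function $\xi(u,z)$ such that, for some $C$:

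* $0\le\xi(u,z)\le Ce^{-z^2/C}$;
* $\xi(u,z)\ge1/C$ for $z$ in some fixed interval;
* $\xi$ is $C$-Lipschitz in $u$.

For a standard Gaussian vector $a$ and $0\le\kappa\le2$, let
$$\Delta_\xi(\mu,\kappa):=\log\int_{\mathbb R}\mathbb E_\mu\mathbb E_a\langle\xi(u,y+\kappa\,a\cdot x)\rangle^m\,dy.$$
This is bounded uniformly in $\mu$ and $\kappa$. The lower bound follows from $\langle\xi\rangle^m\ge\langle\xi^m\rangle$, and the upper bound from Jensen's inequality in $a$.

A *metric cascade* $\mathcal C$ is a sequence $(\zeta_l)$ as above, together with $d_1>\dots>d_r>d_{r+1}=0$. Let $d(\zeta):=d_l$ on $(\zeta_{l-1},\zeta_l)$. Its scheme $\Pi(\mathcal C)$ is given by
$$s_l=\zeta_l/m\quad(l<r),\qquad v_l=\frac1m\sum_{i=l}^r\zeta_i(d_i-d_{i+1}).$$
For a function $\xi(z)$, define $\Delta_\xi(\mathcal C):=\log\int\psi_1$. Here $\psi_1$ comes from the recursion in (2) for $\Pi(\mathcal C)$, started instead from
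$$\psi_r(y)=\big(\mathbb E\,\xi(y+\sqrt{d_r}\,G)\big)^m.$$

For $g(z):=e^{-z^2/2m\delta}$, the starting function is $(1+v_r/\delta)^{-m/2}e^{-y^2/2(v_r+\delta)}$. So Lemma 2.1(b) gives
$$\Delta_g(\mathcal C)=L_{\Pi(\mathcal C)+\delta}-\frac m2\log\Big(1+\frac{v_r}\delta\Big)=\frac12\int_1^\infty\log\big(2\pi(\delta+\ell(s))\big)\frac{ds}{s^2},\tag{8}$$
where $\ell(s):=\frac1m\sum_{i:\zeta_i>ms}\zeta_i(d_i-d_{i+1})$. Integrating term by term,
$$\int_b^\infty\ell(s)\frac{ds}{s^2}=\frac1{mb}\sum_i(d_i-d_{i+1})(\zeta_i-mb)_+=\frac1{mb}\int_{mb}^1d(\zeta)\,d\zeta\qquad(1\le b\le1/m).\tag{9}$$

A small perturbation makes every ensemble behave like a metric cascade. Let $\sigma\ge2$ be an integer and $t\in[1,2]^{\sigma+1}$. Let $\mathcal H_0(x,u):=u$. For $k\ge1$, let $\mathcal H_k$ be independent centered Gaussian fields with covariance $\sigma^{-2}e^{-k|x-x'|^2/2}$. Put $\mathcal H^t:=\sigma^2\sum_{k=0}^\sigma t_k\mathcal H_k$. By (5) and Jensen's inequality,
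$$0\le\mathcal F(e^{\mathcal H^t}\mu)-\mathcal F(\mu)\le2R\sigma^2+2\sigma^3.\tag{10}$$

**Theorem 2.1 (Proof in Appendix A.3).** *Fix $m$ and $R$. To each $\mu$ and $\sigma$ one can assign a set of "good" $t$, whose complement has measure at most $C(m,R)\sigma^{-1/2}$, with the following property. Let $\mu_i$ be any ensembles, let $\sigma_i\to\infty$, let $t^{(i)}$ be good, and let $\tilde\mu_i$ be the perturbed ensembles. Then, along a subsequence, there are $u_*\in[0,R]$ and metric cascades $\mathcal C_i$ with $d_1\le2R^2$ such that:*

*(a) the law of $D$ under $\mathbb P_{\tilde\mu_i}$ and the law of $d(\zeta)$, for $\zeta$ uniform on $(m,1)$, have the same weak limit;*

*(b) $\Delta_\xi(\tilde\mu_i,\kappa_i)-\Delta_{\xi(u_*,\cdot)}(\mathcal C_i)\to0$ for every activation $\xi$ and all $\kappa_i\to1$.*

## 3. Proof of the main theorem: Part A

The upper bound does not use the structure of typical sets.

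**Theorem 3.1 (Part A of Theorem 1.2).** *Fix a scheme $\Pi$ and $R_0>0$, and let $j/n\to\theta\in(0,1)$. For nonempty compact sets $K\subseteq\mathbb R^n$ contained in the centered ball of radius $R_0\sqrt n$,*
$$\log V_j(K)\le\log W_\Pi(1_K)-(n-j)L_\Pi+o(n).\tag{11}$$
*Consequently, $\limsup\frac1n\log V_j(T_n(c))\le f(\theta,c)$ for every $c>0$.*

*Proof.* **Step 1: discretization.** Let $A=\Gamma/\sqrt j$. By (4),
$$\log V_j(K)=j/2+\log\mathbb E|AK|+o(n).$$
We have $|AK|\le\omega_j(R_0\sqrt n\|A\|)^j$ and $\mathbb P(\|A\|>1+\sqrt{n/j}+b)\le e^{-jb^2/2}$. So for any $C$ there is $M$ such that $\{\|A\|>M\}$ contributes at most $e^{-Cn}$ to $\mathbb E|AK|$. The main term on the right of (11) is at least $jL_\Pi$, by Lemma 2.1(b). Hence this event can be ignored for a suitable fixed $M$.

Let $F\subseteq K$ be a $\gamma\sqrt n$-net with $\#F\le(1+2R_0/\gamma)^n$. Fix $\delta>0$ and $0<m<1/s_{r-1}$. On $\{\|A\|\le M\}$,
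$$|AK|\le e^{M^2\gamma^2n/2\delta}\int_{\mathbb R^j}\Big(\sum_{x\in F}e^{-|Ax+y|^2/2m\delta}\Big)^mdy.$$
Let $\mathcal F_j$ be the logarithm of the expectation of this integral. We shall prove
$$\mathcal F_j\le\log W_\Pi(1_F)-(n-j)L_\Pi-\frac j2+m\log\#F+\frac{j\delta}{2v_r}+o(n).\tag{12}$$
Letting $n\to\infty$, then $m\to0$, then $\gamma\to0$ and then $\delta\to0$ gives (11).

**Step 2: interpolation.** Let $w$ be the cascade ensemble with $\zeta_l=ms_l$ for $l<r$. Give it the marks $z_l$ of Lemma 2.1(c), and let $z_\alpha$ be their sum along the path to $\alpha$. Take $\sigma=\lfloor\log n\rfloor$. For $k\ge0$ and $\tau\in[0,1]$, let $\mu_{k,\tau}$ give the pair $(\alpha,x)$, $x\in F$, the weight
$$w_\alpha\exp\Big(\mathcal H^t(x/\sqrt j,0)+\frac{\sqrt\tau}m\,z_\alpha\cdot x-\frac{\tau\beta_r}{2m}|x|^2\Big)\prod_{i=1}^kg\big(y_i+a_i\cdot x/\sqrt j\big).$$
The $a_i$ are standard Gaussian vectors, and the $y_i$ carry Lebesgue measure. We apply Section 2.2 to the states $(x/\sqrt j,0)$, so that $D=|x^1-x^2|^2/2j$. By (5), increasing $k$ by one adds $\Delta_g(\mu_{k,\tau},1)$ to $\mathcal F$.

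Let $A_l:=\{\alpha^1\wedge\alpha^2\ge l\}$. Normalize the factors that do not involve $\alpha$, as explained after (5), and include them in the mark at depth $1$. Then (R2) shows that $(1-m)\mathbb P(A_l)=1-ms_{l-1}$. It also shows that $A_l$ is independent of $x^1$, and likewise of $x^2$. By (6),
$$\partial_\tau\mathcal F(\mu_{k,\tau})=\frac1{2m}\sum_l\nu_l\,\mathbb E\big[|x^1|^2-(1-m)1_{A_l}\,x^1\cdot x^2\big]-\frac{\beta_r}2\mathbb E|x^1|^2.$$
Substitute $x^1\cdot x^2=\frac12|x^1|^2+\frac12|x^2|^2-jD$. Since $\sum_l\nu_ls_{l-1}=\beta_r$, the squared norms cancel:
$$\partial_\tau\mathcal F(\mu_{k,\tau})=j\Theta,\qquad\Theta:=\frac{1-m}{2m}\sum_l\nu_l\,\mathbb E[D1_{A_l}]\ge0.$$

**Step 3: comparison of the two increments.** Let $\mathcal C$ be any metric cascade, possibly unrelated to $\Pi$. In (8), bound the logarithm by its tangent at $v(s)$. Since $1/v(s)=\sum_l\nu_ls_{l-1}1\{s>s_{l-1}\}$, identity (9) gives
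$$\Delta_g(\mathcal C)\le L_\Pi-\frac12+\frac\delta{2v_r}+\frac1{2m}\sum_l\nu_l\int_{ms_{l-1}}^1d(\zeta)\,d\zeta.$$
The function $d$ is nonincreasing. So if $D$ has the law of $d(\zeta)$, the $l$-th integral is at most $(1-m)\mathbb E[D1_{A'}]$ for every event $A'$ of probability $(1-ms_{l-1})/(1-m)$. This bound holds up to $o(1)$ when the two laws only share a weak limit, because they are uniformly bounded.

Apply Theorem 2.1 along an arbitrary sequence. We conclude that, uniformly in $k$, $\tau$ and good $t$,
$$\Delta_g(\mu_{k,\tau},1)-\Theta\le L_\Pi-\frac12+\frac\delta{2v_r}+o(1).\tag{13}$$
For the other $t$, the left side is bounded above by a constant.

**Step 4: integration.** Let $U(\tau):=\mathbb E\int\mathcal F(\mu_{k,1-\tau})\,dt$, where $k$ is Poisson with mean $j\tau$. Then $U'(\tau)=j\,\mathbb E\int(\Delta_g-\Theta)\,dt$, which (13) bounds. By (10) and the boundedness of $\Delta_g$,
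$$U(1)=\mathcal F(w)+\mathcal F_j+o(n).$$
For $U(0)$, bound the sum over $F$ by $\#F$ times its largest term. Then (10), (R2) and Lemma 2.1(c) give
$$U(0)\le\mathcal F(w)+m\log\#F+\log W_\Pi(1_F)-nL_\Pi+o(n).$$
This proves (12), and hence (11).

Finally, apply (11) to the sets $K_n$ of Lemma 2.2(a). They satisfy $1_{K_n}\le e^{\lambda n(c+\eta)}(e^{-\lambda\Psi})^{\otimes n}$, so
$$\limsup\frac1n\log V_j(T_n(c))\le2\eta+\lambda(c+\eta)+\log W_\Pi(e^{-\lambda\Psi})-(1-\theta)L_\Pi.$$
Let $\eta\to0$ and take the infimum over $\lambda$ and $\Pi$. ∎

Since $T_n(c)$ contains a cube of fixed side length, Theorem 3.1 shows that $f>-\infty$ on $(0,1)\times(0,\infty)$. By concavity, $f$ is continuous there.

## 4. Proof of the main theorem: Part B

**Theorem 4.1 (Part B of Theorem 1.2).** *If $c>0$ and $J/N\to\theta\in(0,1)$, then*
$$\liminf_{N\to\infty}\frac1N\log V_J(T_N(c))\ge f(\theta,c).$$

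We need a form of Kneser's inequality [12].

**Lemma 4.1.** *If $F\subset\mathbb R^j$ is finite, $C$ is a symmetric convex body and $b\ge1$, then $|F+bC|\le b^j|F+C|$.*

*Proof.* Assign each point to its nearest element of $F$ in the norm of $C$, breaking ties by a fixed order. By the triangle inequality, the cell of $x\in F$ is star-shaped about $x$. Contraction by $1/b$ about $x$ therefore maps the part of $F+bC$ in this cell into the part of $F+C$ in this cell. Sum over the cells. ∎

*Proof of Theorem 4.1.* **Step 1: the model.** Fix $\eta>0$, take $\mathcal I$ and $\Psi_0$ from Lemma 2.2, and put $c'=c+\eta$. Let $2\rho$ be the least length of an interval in $\mathcal I$. Choose $\gamma>0$ with $1+2\gamma/\rho\le e^\eta$, and take $\delta$ from Lemma 2.1(d). Define
$$\Psi_2(x):=\min_{|x'-x|\le2\gamma}\Psi_0(x'),\qquad S:=\{\Psi_2<\infty\},\qquad u_n(x):=\frac1n\sum_i\Psi_2(x_i).$$
Choose $R$ to bound $|x|/\sqrt{j+1}$ and $u_n(x)$ whenever $x\in S^n$ and $j\ge\theta n/3$. Choose $B>0$ with
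$$\log(1+\operatorname{diam}S)-B\eta^2<f(\theta,c)-6\eta.\tag{14}$$
Finally, let $m$ be any number small enough that
$$\mathbb P(\sqrt2R|G|\le\gamma)^m\ge e^{-\eta},\qquad-\frac m2\log(2\pi m\delta)\le\eta.\tag{15}$$

Put $P(u):=B(u-c')_+^2$ and $\phi_n:=1_{S^n}e^{-nP(u_n)/m}$, and take $\sigma=\lfloor\log N\rfloor$. Let $\mu_{n,j}$ be the measure on the affine subspace $\{\Gamma x=y\}$ with density
$$\det(\Gamma\Gamma^{\mathsf T})^{-1/2}\,\phi_n(x)\exp\mathcal H^t\big(x/\sqrt{j+1},\,u_n(x)\big).$$
The parameters are $\Gamma$, $\mathcal H^t$ and $y\in\mathbb R^j$, the last with Lebesgue measure. The mass $Z$ is the density at $y$ of the image of $\phi_ne^{\mathcal H^t}dx$ under $\Gamma$. We apply Section 2.2 to the states $(x/\sqrt{j+1},u_n(x))$. Set
$$\mathcal G_t(n,j):=\mathcal F(\mu_{n,j})-\frac{1-m}2\log j!,\qquad\mathcal G:=\int\mathcal G_t\,dt.$$

We first note that $\mathcal G(n,j)\ge-Cn$ for $1\le j\le n$. By (10) we may drop the perturbation, and $\phi_n\ge1_{I_*^n}$. Let $\Gamma'$ consist of the first $j$ columns of $\Gamma$. The image of the uniform law on $I_*^n$ is a mixture of translates of the uniform law on $\Gamma'I_*^j$. By concavity, $\int Z^mdy\ge|I_*|^{mn}|\Gamma'I_*^j|^{1-m}$. The claim follows from
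$$\mathbb E|\det\Gamma'|^{1-m}=\prod_{i\le j}\mathbb E\chi_i^{1-m}\ge e^{-Cj}(j!)^{(1-m)/2}.$$

**Step 2: two increments.** Fix $\tau\in(0,1)$. Suppose that $\tau N\le n\le N$ and $\theta/3\le j/n\le(2+\theta)/3$. All errors below are uniform over this range and over $t$.

Passing to $(n,j+1)$ or to $(n+1,j+1)$ changes $u$ and the scaled squared distances by $O(1/n)$. By (6), keeping the old perturbation in the new system changes $\mathcal F$ by $O(\sigma^4/n)=o(1)$. So we keep it.

First add a row $a$ to $\Gamma$. As a function of the new coordinate of $y$, the new mass is $Z$ times the density of $a\cdot x$ under $\langle\cdot\rangle$. Rescale this variable by $\sqrt{j+1}$. This produces a factor $(j+1)^{(1-m)/2}$, which the normalization of $\mathcal G_t$ cancels. By Jensen's inequality, convolving a density with the Gaussian density $g/\sqrt{2\pi m\delta}$ can only increase the integral of its $m$-th power. Hence
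$$\mathcal G_t(n,j+1)-\mathcal G_t(n,j)\le\Delta_g(\mu_{n,j},1)+\eta+o(1),\tag{16}$$
where we used (15).

Next add both a row and a column, and call the new coordinate $z$. Rotate $\mathbb R^{j+1}$ so that the new column becomes $\chi e_{j+1}$. Here $\chi$ has the law of $\chi_{j+1}$, and the other entries remain independent standard Gaussians. The equations become $\Gamma x=y$ and $\chi z-a\cdot x=y'$. The new mass is therefore
$$Z\chi^{-1}\Big\langle\frac{\phi_{n+1}\big(x,(y'+a\cdot x)/\chi\big)}{\phi_n(x)}\Big\rangle.$$
Since $P'$ is Lipschitz and $P(u)\le P'(u)(u-c')$, for $z\in S$ we have
$$(n+1)P(u_{n+1})-nP(u_n)\le P'(u_n)(\Psi_2(z)-c')+O(1/n).$$
Thus $\phi_{n+1}(x,z)/\phi_n(x)\ge e^{-o(1)}\xi(u_n(x),z)$ for the activation
$$\xi(u,z):=1_S(z)\exp\big(P'(u)(c'-\Psi_2(z))/m\big).$$
Changing variables from $y'$ to $y'/\chi$ leaves a factor $\chi^{1-m}$. The ratio $\kappa=\sqrt{j+1}/\chi$ is within $N^{-1/4}$ of $1$ with probability $1-o(1)$. Restricting to this event gives
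$$\mathcal G_t(n+1,j+1)-\mathcal G_t(n,j)\ge\inf_{|\kappa-1|\le N^{-1/4}}\Delta_\xi(\mu_{n,j},\kappa)-o(1).\tag{17}$$

**Step 3: evaluation on a cascade.** Both increments are functionals of the same ensemble, so a single cascade describes both. Let $\mathcal C$ be a metric cascade with $d_1\le2R^2$, and let $u_*\in[0,R]$. Put $\Pi=\Pi(\mathcal C)$, $\lambda=P'(u_*)\ge0$ and $\psi=e^{\lambda(c'-\Psi_0)}$. Then $\xi(u_*,\cdot)^m=\psi^{[2\gamma]}$.

Shifting the Gaussian density and using symmetry, we have for all $x,y$
$$\mathbb P\big(|y+\sqrt{d_r}G-x|\le\gamma\big)\ge e^{-(x-y)^2/2d_r}\,\mathbb P\big(\sqrt{d_r}|G|\le\gamma\big).$$
Since $v_r=d_r/m$, this and (15) give
$$\big(\mathbb E\,\xi(u_*,y+\sqrt{d_r}G)\big)^m\ge e^{-\eta}\sup_x\psi^{[\gamma]}(x)e^{-(x-y)^2/2v_r}.$$
By Lemma 2.1(d), $\Delta_{\xi(u_*,\cdot)}(\mathcal C)\ge\log W_{\Pi+\delta}(\psi)-2\eta$. By (8), $\Delta_g(\mathcal C)\le L_{\Pi+\delta}$. Lemma 2.2(b), applied to $\Pi+\delta$, now yields
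$$\Delta_{\xi(u_*,\cdot)}(\mathcal C)-(1-\theta)\Delta_g(\mathcal C)\ge f(\theta,c)-4\eta.$$
Theorem 2.1 transfers this bound to (16) and (17), uniformly over good $t$. The other $t$ contribute $o(1)$, because $\Delta_g$ and $\Delta_\xi$ are bounded. We obtain
$$\mathcal G(n+1,j+1)\ge\theta\,\mathcal G(n,j)+(1-\theta)\,\mathcal G(n,j+1)+f(\theta,c)-5\eta-o(1).\tag{18}$$

**Step 4: iteration.** Start a random walk at $(N,J)$. At each step, lower the first coordinate by one, and lower the second by one with probability $\theta$. Stop when the first coordinate reaches $\lceil\tau N\rceil$, or when the ratio of the second to the first leaves $[\theta/2,(1+\theta)/2]$. By Kolmogorov's maximal inequality, the latter has probability $o(1)$. Summing (18) along the walk and using $\mathcal G(n,j)\ge-Cn$, we get
$$\liminf\frac1N\mathcal G(N,J)\ge(1-\tau)(f(\theta,c)-5\eta)-C\tau.$$
Letting $\tau\to0$ shows that the left side is at least $f(\theta,c)-5\eta$.

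**Step 5: return to volumes.** Let $K:=\{x\in S^N:u_N(x)\le c+2\eta\}$. Then
$$\phi_N\le1_K+e^{-NB\eta^2/m}1_{S^N}.$$
If $Z_K$ is the density of the image of $1_K\,dx$, Hölder's inequality gives $\int Z_K^m\le|K|^m|\Gamma K|^{1-m}$. The same holds for $S^N$. Using (4), (10) and Jensen's inequality,
$$e^{\mathcal G(N,J)-o(N)}\le|S|^{mN}V_J(K)^{1-m}+e^{-NB\eta^2}|S|^{mN}V_J(S^N)^{1-m}.$$
Both $|S|^N$ and $V_J(S^N)$ are at most $(1+\operatorname{diam}S)^N$. By (14), the second term is negligible. The set $K$ does not depend on $m$, so letting $m\to0$ gives
$$\liminf\frac1N\log V_J(K)\ge f(\theta,c)-5\eta.$$

Let $K^0:=\{x:\sum_i\Psi_0(x_i)\le N(c+2\eta)\}\subseteq T_N(c+2\eta)$. This is a finite union of boxes with sides in $\mathcal I$. So $K^0=F+[-\rho,\rho]^N$ for a finite set $F$, and $K=K^0+[-2\gamma,2\gamma]^N$. Lemma 4.1, applied to the images under $\Gamma$, gives $V_J(K)\le e^{\eta N}V_J(K^0)$. Therefore
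$$\liminf\frac1N\log V_J(T_N(c+2\eta))\ge f(\theta,c)-6\eta.$$
Replace $c$ by $c-2\eta$, let $\eta\to0$, and use the continuity of $f$. ∎

## 5. Proof of the main theorem: Part C

### 5.1 The endpoints

**Theorem 5.1 (Part C of Theorem 1.2).** *For every $c>0$, the function $f(\cdot,c)$ is finite and continuous on $[0,1]$, with $f(0,c)=0$, and*
$$\max_{0\le j\le n}\Big|\frac1n\log V_j(T_n(c))-f(j/n,c)\Big|\to0.$$

*Proof.* We have
$$T_n(c)\times T_{n'}(c')\subseteq T_{n+n'}\Big(\frac{nc+n'c'}{n+n'}\Big),\qquad0<|T_n(c)|\le e^{n(c+\min\Phi)}.$$
By Fekete's lemma, $\Omega(c):=\lim\frac1n\log|T_n(c)|$ exists and is finite. It is nondecreasing and midpoint concave, and hence continuous.

By the Loomis–Whitney inequality, the geometric mean of the volumes of the $j$-dimensional coordinate projections of a compact set $K$ is at least $|K|^{j/n}$. The constant in Definition 1.1 is at least $1$, as one sees on the unit $j$-cube. Averaging over rotations gives
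$$V_j(T_n(c))\ge|T_n(c)|^{j/n}.\tag{19}$$

For upper bounds, take $K_n$ from Lemma 2.2(a). It lies in a cube of fixed side length, so $V_j(K_n)\le\binom njC^j$. Subdividing the intervals of $\mathcal I$ writes $K_n$ as a union of boxes with disjoint interiors and with sides bounded below. For a box, $V_j$ is the $j$-th elementary symmetric function of the side lengths. So also $V_j(K_n)\le\binom njC^{n-j}|K_n|$. Hence
$$V_j(T_n(c))\le e^{2\eta n}\binom nj\min\big\{C^j,\ C^{n-j}|T_n(c+\eta)|\big\},\tag{20}$$
where $C$ does not depend on $n$ or $j$.

By (19) and (20), $\frac1n\log V_j(T_n(c))$ tends to $0$ when $j/n\to0$, and to $\Omega(c)$ when $j/n\to1$. Together with Parts A and B, these bounds also show that $f(\theta,c)$ tends to the same two values as $\theta\to0$ and $\theta\to1$. A concave upper semicontinuous function on $[0,1]$ equals its limits at the endpoints. Thus $f(0,c)=0$ and $f(1,c)=\Omega(c)$.

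We now have convergence to $f(\theta,c)$ along every sequence with $j/n\to\theta\in[0,1]$. By compactness, the convergence is uniform. ∎

Taking $c=c_0+\epsilon$ proves the first assertion of Theorem 1.2(i). As $\epsilon\downarrow0$, the functions $h_X^\epsilon$ decrease to $h_X^0$, because infima commute. The usual volume bounds for typical sets [5] give $|\Omega(c_0+\epsilon)-h(X)|\le\epsilon$. Hence $h_X^0(0)=0$ and $h_X^0(1)=h(X)$. Being concave and upper semicontinuous, $h_X^0$ is finite and continuous on $[0,1]$. This completes the proof of part (i).

### 5.2 Necessity of the tail condition

*Proof of Theorem 1.2(ii).* Write $h=h(X)$. Let $\mathcal N(u)\le\infty$ be the number of integers $k$ such that $\Phi\le u$ somewhere on $[k,k+1]$. A regular density is locally bounded, so $\log\mathcal N(u)=o(u)$ would imply (T). Hence there are $b>0$ and $u_i\to\infty$ with $\mathcal N(u_i)\ge e^{bu_i}$.

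We claim that there are $\kappa>0$ and an interval $I$, with $0<|I|\le1$, such that for infinitely many $n$
$$S_n\times I^{n-1}\subseteq\mathcal T_n^\epsilon\quad\text{for all }\epsilon>0,$$
where $S_n$ is a finite $1$-separated set with $\#S_n\ge e^{\kappa n}$. There are two cases.

* If $\Phi<h$ somewhere, regularity gives an interval $I$ and $b'>0$ with $\Phi\le h-b'$ on $I$. Choose $S_n\subseteq\{\Phi\le u_i\}$, where $n$ is the least integer with $h+(n-1)b'\ge u_i$.

* Otherwise $\Phi(X)=h$ almost surely. By regularity, $p$ then takes only the values $0$ and $e^{-h}$. So $\mathcal N(h)=\infty$, and we may choose both $I$ and $S_n$ inside $\{\Phi=h\}$.

Let $1\le j<n$. Let $a$ be the first column of $\Gamma$, and let $\Gamma'$ consist of the next $j$ columns. Put $q=(\Gamma')^{-1}a$. Considering the first coordinate of the translates $sq+I^j$, $s\in S_n$, we get
$$|\Gamma\mathcal T_n^\epsilon|\ge|\det\Gamma'|\,|S_nq+I^j|\ge\#S_n\,|I|^j\,|\det\Gamma'|\min\{1,|q_1|\}.$$
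By Cramer's rule, $|q_1\det\Gamma'|=|\det\Gamma''|$, where $\Gamma''$ is $\Gamma'$ with its first column replaced by $a$. Given the shared columns, the two determinants are the same multiple of two independent standard Gaussians. So the expected minimum of their absolute values is $c_1\mathbb E|\det\Gamma'|$, for an absolute constant $c_1>0$. By (4), $V_j(\mathcal T_n^\epsilon)\ge c_1e^{\kappa n}|I|^j$. This is the assertion, with $C=-\log|I|$. ∎

## 6. Conclusion

For regular densities of finite entropy, condition (T) determines exactly when the conclusion of Theorem 1.1 holds for mean projection volumes. Concavity of $h_X$, which reflects the Alexandrov–Fenchel inequality in the convex case, persists without convexity.

Several questions remain. We do not know which densities need only one level in (3), or whether some need unboundedly many. For polynomial tails, part (ii) rules out continuity at $0$, but we have not identified the rate on $(0,1)$. It would also be interesting to treat dependent sources, and to find the growth rates of Federer's signed curvature integrals for smooth non-convex typical sets.

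## Appendix A. Proofs for Section 2

### A.1 Proof of Lemma 2.1

(a) Each operation in (2) has the stated properties. Subadditivity uses Minkowski's inequality and $s_l\ge1$.

(b) The recursion sends $e^{-|y|^2/2v_{l+1}}$ to $(v_{l+1}/v_l)^{n/2s_l}e^{-|y|^2/2v_l}$. The first claim follows from
$$L_\Pi=\frac12\log(2\pi v_1)+\sum_{l=1}^{r-1}\frac1{2s_l}\log\frac{v_{l+1}}{v_l}.\tag{21}$$
For bounded $K$, the function $\psi_r$ is dominated by a Gaussian function, and so is each $\psi_l$.

(c) Put $\hat\psi_l(z):=e^{|z|^2/2\beta_l}\psi_l(z/\beta_l)$. The supremum in the statement equals $\hat\psi_r(z_1+\dots+z_r)$. Completing the square gives
$$\|\hat\psi_{l+1}(z+z_{l+1})\|_{s_l,z_{l+1}}=(\beta_{l+1}/\beta_l)^{n/2s_l}\hat\psi_l(z),\qquad\mathbb E\hat\psi_1(z_1)=(\beta_1/2\pi)^{n/2}\int\psi_1.$$
Multiply the constants and use (21).

(d) Let $\tilde\psi(y):=\sup_x\psi(x)e^{-(x-y)^2/2\delta}$. Variances add under sup-convolution of Gaussian functions, so $W_{\Pi+\delta}(\psi)=W_\Pi(\tilde\psi)$. If $|x-y-2k\gamma|\le\gamma$ for an integer $k$, then $|x-y|\ge|k|\gamma$. Hence
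$$\tilde\psi(y)\le\sum_{k\in\mathbb Z}e^{-k^2\gamma^2/2\delta}\,\psi^{[\gamma]}(y+2k\gamma).$$
Apply (a), and choose $\delta$ so that the coefficients sum to at most $e^\eta$. ∎

### A.2 Proof of Lemma 2.2

By regularity, $\Psi\le\eta$ on some nondegenerate compact interval $I_*$. Put $I_k:=I_*+k|I_*|$ for $k\in\mathbb Z$, and let $\lambda_0:=\eta/c$. Define
$$b_k:=\sup\{e^{-\lambda_0\Psi(x)}:x\in I_k,\ \Psi(x)>M\},\qquad\sup\emptyset=0.$$
By (T) and dominated convergence, we can fix $M$ so that $\sum_kb_k\le\eta$.

Take a compact interval whose interior contains $\{\Psi\le M\}$. Since $p$ has one-sided limits, finitely many points cut it into open intervals on which $p$ oscillates by at most a prescribed $\eta'>0$. By regularity, each $x$ with $\Psi(x)\le M$ lies in the closure of one of these intervals, on which $p\ge p(x)-\eta'$. On $\{\Psi\le M\}$ the density is bounded away from zero. So for small $\eta'$ we have $\Psi\le\Psi(x)+\eta$ on that closure. Let $\mathcal I$ consist of these closures and $I_*$. Then $\Psi_0\le\Psi+\eta$ on $\{\Psi\le M\}$, and $\Psi_0\le\eta$ on $I_*$.

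(a) Let $x\in T_n(c)$. If $\Psi(x_i)\le M$, give coordinate $i$ a blank label of weight $1$. Otherwise give it a label $k$ with $x_i\in I_k$, of weight $b_k$. Shifting each coordinate with label $k$ by $-k|I_*|$ moves $x$ into $K_n$. The product of the weights is at least $e^{-\lambda_0nc}=e^{-\eta n}$. Summed over all label sequences, these products total at most $(1+\eta)^n$. So at most $e^{2\eta n}$ sequences occur.

(b) For every $x$,
$$e^{-(\lambda+\lambda_0)\Psi(x)}\le e^{\lambda\eta}\Big(e^{-\lambda\Psi_0(x)}+\sum_kb_k\,e^{-\lambda\Psi_0(x-k|I_*|)}\Big).$$
By Lemma 2.1(a),
$$\log W_\Pi(e^{-(\lambda+\lambda_0)\Psi})\le\lambda\eta+\eta+\log W_\Pi(e^{-\lambda\Psi_0}).$$
Now use $\lambda+\lambda_0$ in the definition of $f(\theta,c)$. ∎

### A.3 Proof of Theorem 2.1

The first part follows the standard perturbation argument [14, Section 3.2]. By (R1), the fluctuations involved are bounded uniformly in the ensemble.

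**The good set.** As explained after (5), we may assume that $\mu$ is a random probability measure. Consider the lift of $e^{\mathcal H^t}\mu$, and for now let $\langle\cdot\rangle$ be its normalized average. For replicas of the lift, put $D_{ll'}:=|x^l-x^{l'}|^2/2$. Let $Q_{ll'}:=e^{-D_{ll'}}$ if the two replicas share their index, and $Q_{ll'}:=0$ otherwise. This kernel is positive semidefinite. On the lift, $\mathcal H_k$ has covariance $\sigma^{-2}Q^k$ for $k\ge1$.

Fix $k\le\sigma$ and the other coordinates of $t$. Let $\Lambda(b)$ be the logarithm of the mass of the lift, as a function of $b=\sigma^2t_k$, and let $\bar\Lambda=\mathbb E\Lambda$. Both are convex. By (R1), $\mathbb E|\Lambda-\bar\Lambda|$ is a finite constant depending only on $m$.

For $k=0$ we have $0\le\bar\Lambda'\le R$. For $k\ge1$, integration by parts gives $\bar\Lambda'(b)=b\sigma^{-2}\mathbb E\langle1-Q_{12}^k\rangle$. In both cases $0\le\bar\Lambda'\le C$ on $[0,3\sigma^2]$. Hence $\bar\Lambda''=\mathbb E\langle(\mathcal H_k-\langle\mathcal H_k\rangle)^2\rangle$ has average $O(\sigma^{-2})$ over $[\sigma^2,2\sigma^2]$. By convexity,
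$$|\Lambda'(b)-\bar\Lambda'(b)|\le\bar\Lambda'(b+\sigma)-\bar\Lambda'(b-\sigma)+\frac1\sigma\sum_{i=-1}^1|\Lambda-\bar\Lambda|(b+i\sigma).$$
The expectation of the right side has average $O(1/\sigma)$. Therefore
$$e_k(t):=\mathbb E\big\langle|\mathcal H_k-\mathbb E\langle\mathcal H_k\rangle|\big\rangle\quad\text{satisfies}\quad\int e_k(t)\,dt\le C(m,R)/\sigma.$$
Call $t$ good if $\sum_{k\le\sigma}2^{-k}e_k(t)\le\sigma^{-1/2}$. Markov's inequality bounds the measure of the complement.

**Proof of (a).** Along a sequence of good parameters, $e_k\to0$ for each $k$. Pass to a subsequence along which the array $Q$ converges in law and $\mathbb E\langle u\rangle\to u_*$. Since $e_0\to0$, we have $u\to u_*$ in probability. For $k\ge1$ and $F$ as in (R3), integration by parts gives
$$\mathbb E\langle F\,\mathcal H_k(x^1)\rangle=t_k\,\mathbb E\Big\langle F\Big(\sum_{l=1}^MQ_{1l}^k-MQ_{1,M+1}^k\Big)\Big\rangle.$$
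The left side is within $\|F\|_\infty e_k$ of $t_k\,\mathbb E\langle F\rangle\,\mathbb E\langle1-Q_{12}^k\rangle$. So the limiting array satisfies (7), first for continuous $F$ and then for all bounded $F$.

The entries of $Q$ lie in $\{0\}\cup[e^{-2R^2},1]$, and $Q_{12}=0$ with probability $m$. Choose metric cascades $\mathcal C_i$ with $d_1\le2R^2$ such that the values $q_0=0$ and $q_l=e^{-d_l}$ approximate the limiting law of $Q_{12}$. By (R3), their arrays have the same limit as $Q$.

Now condition on the first $M$ replicas sharing their index. The indicator of this event is a continuous function of the array, because of the gap above $0$. By (R1), the distance array under $\mathbb P_{\tilde\mu_i}$ has the same limiting law as the array
$$D_{ll'}=d_{\alpha^l\wedge\alpha^{l'}}\ \ (l\ne l'),\qquad D_{ll}=0,\tag{22}$$
under the cascade ensemble of $\mathcal C_i$. This includes (a).

**Proof of (b).** Let $\langle\cdot\rangle$ again refer to the unlifted ensembles. With a replica $x^0$ and an independent standard Gaussian $G$, put
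$$Y_i(y):=\big\langle\xi\big(u,\ y+G+\kappa_i\,a\cdot(x-x^0)\big)\big\rangle.$$
By translation invariance of $dy$, we have $\int\mathbb EY_i^m\,dy=\exp\Delta_\xi(\tilde\mu_i,\kappa_i)$.

On the cascade, attach $N(0,d_l-d_{l+1})$ marks at depth $l+1$, for $1\le l<r$. Let $z_\alpha$ be their sum along the path to $\alpha$. With further independent standard Gaussians $G'$ and $G^0$, put
$$Y_i'(y):=\Big\langle\mathbb E_{G'}\,\xi\big(u_*,\ y+G+z_\alpha+\sqrt{d_r}G'-z_{\alpha^0}-\sqrt{d_r}G^0\big)\Big\rangle.$$
For $\Pi(\mathcal C_i)$ we have $(v_l-v_{l+1})/s_l=d_l-d_{l+1}$. So translation invariance and (R2) give $\int\mathbb E(Y_i')^m\,dy=\exp\Delta_{\xi(u_*,\cdot)}(\mathcal C_i)$.

Fix $y$ and an integer $M\ge1$. Since $u\to u_*$, the $M$-th moment of either variable equals
$$\mathbb E\prod_{l=1}^M\xi(u_*,y+\mathsf z_l)+o(1).$$
Here, given the replicas, $(\mathsf z_l)$ is centered Gaussian with covariance $1+\kappa^2(D_{0l}+D_{0l'}-D_{ll'})$. For $Y_i$ we have $\kappa=\kappa_i$. For $Y_i'$ we have $\kappa=1$, and $D$ is the array (22).

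The Gaussian expectation is continuous in this covariance. Indeed, each $\mathsf z_l$ has density at most $1$. So $\xi(u_*,\cdot)$ can be replaced by a continuous function with the same upper bound that is close in $L^1(\mathbb R)$, at a uniformly small cost.

Thus $Y_i(y)$ and $Y_i'(y)$ are uniformly bounded and have the same limiting moments. Approximating the $m$-th power by polynomials gives $\mathbb EY_i(y)^m-\mathbb EY_i'(y)^m\to0$. By Jensen's inequality, both terms are at most $Ce^{-y^2/C}$, so we may integrate in $y$. Since $\Delta_\xi(\tilde\mu_i,\kappa_i)$ is bounded, we may then take logarithms. ∎

## Appendix B. The number of levels

**Theorem B.1.**

*(a) If $X$ is log-concave, $0<\theta<1$ and $\epsilon\ge0$, then restricting (3) to one-level schemes does not change its value.*

*(b) Let $\theta>0$ be sufficiently small and $\rho=e^{-1/(2\theta)}$. If $X$ is uniform on $S=\{0,1\}+[0,\rho]$, then the one-level infimum in (3) is strictly larger than $h_X(\theta)$.*

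*Proof.* (a) Fix $c>0$, and let $(L,\lambda_1)$ be a supergradient of $f$ at $(\theta,c)$. Since $f$ is nondecreasing in $c$, we have $\lambda_1\ge0$. Put $A:=f(\theta,c)+(1-\theta)L-\lambda_1c$. Then
$$f(\theta',c')+(1-\theta')L\le\lambda_1c'+A\qquad\text{for all }\theta'\in[0,1],\ c'>0.$$
Let $\Pi$ be the one-level scheme with $L_\Pi=L$. Steiner's formula and Theorem 5.1 give
$$W_\Pi(1_{T_n(c')})=\sum_jV_j(T_n(c'))e^{(n-j)L}\le e^{n(\lambda_1c'+A)+o(n)}.$$
For $\lambda>\lambda_1$ and $\eta>0$, Lemma 2.1(a) gives
$$W_\Pi(e^{-\lambda\Psi})^n\le\sum_{k\ge1}e^{-\lambda(k-1)\eta n}\,W_\Pi(1_{T_n(k\eta)}).$$
The terms beyond a fixed large $k$ are negligible, because $W_\Pi(1_{T_n(c')})\le e^{\lambda c'n/2}W_\Pi(e^{-\lambda\Psi/2})^n$. Letting $n\to\infty$ and then $\eta\to0$ gives $\log W_\Pi(e^{-\lambda\Psi})\le A$. Letting $\lambda\downarrow\lambda_1$ shows that the one-level infimum is at most $f(\theta,c)$. This settles $\epsilon>0$, and taking the infimum over $\epsilon$ settles $\epsilon=0$.

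(b) For $\epsilon=0$ the expression in (3) is
$$\mathcal J(\Pi)=\log\big(W_\Pi(1_S)e^{-L_\Pi}\big)+\theta L_\Pi.$$
A positive $\epsilon$ only adds the nonnegative term $\lambda\epsilon$. All asymptotics below are as $\theta\to0$.

For one level, put $b=e^{-L_\Pi}$. Since $S\supseteq\{0,1\}$ and $|S|\ge\rho$,
$$\mathcal J\ge\max\{k(b),\log(b\rho)\}-\theta\log b,\qquad k(b):=\log\big(1+\mathbb P(|G|\le b\sqrt{\pi/2})\big).$$
The function $k$ increases to $\log2$, and $k(b)\sim b$ as $b\to0$. We consider three ranges of $b$.

* For $b\le\sqrt\theta$, minimizing $(1-o(1))b-\theta\log b$ gives $\mathcal J\ge\theta\log(e/\theta)-o(\theta)$.
* For $\sqrt\theta\le b\le1/\theta$, we have $\mathcal J\ge(1-o(1))\sqrt\theta$.
* For $b\ge1/\theta$, we have $\mathcal J\ge\log2-\frac12-o(1)$. Here we use the first term of the maximum up to $b=2/\rho$, and the second term beyond it.

So the one-level infimum is at least $\theta\log(e/\theta)-o(\theta)$.

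Now take two levels, with $\beta_1=2\pi\theta^2$, $\beta_2=1/\rho$ and $s_1=s:=8/\sqrt{\beta_1}$. For $x_0\in\{0,1\}$ and $x\in x_0+[0,\rho]$,
$$zx-\beta_2x^2/2\le zx_0-\beta_2x_0^2/2+\rho|z-\beta_2x_0|.$$
In Lemma 2.1(c), bound the maximum over $x_0$ of the $s$-th powers by their sum. In each term, shift $z_2$ by $(\beta_2-\beta_1)x_0$. The inner norm is then at most
$$(1+e^{sz_1})^{1/s}\,e^{\rho(|z_1|+\beta_1)}\,\big\|e^{\rho|z_2|}\big\|_{s,z_2}.$$
The last two factors change the logarithm of the expectation by $O(\sqrt\rho)=o(\theta)$. Also, $sz_1$ has the law of $8G$, and
$$\mathbb E\log(1+e^{8G})\le\frac8{\sqrt{2\pi}}+\mathbb Ee^{-8|G|}\le\frac8{\sqrt{2\pi}}+\frac18.$$
Hence $\log(W_\Pi(1_S)e^{-L_\Pi})\le\theta+\frac1{8s}+o(\theta)$. On the other hand, $\theta L_\Pi=\theta\log\frac1\theta-\frac1{4s}+o(\theta)$. Adding these,
$$h_X(\theta)\le\theta\log\frac e\theta-\frac{\sqrt{2\pi}}{64}\,\theta+o(\theta),$$
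which is below the one-level infimum for small $\theta$. ∎
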